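# From Adam-Like Lagrangians to Adam: An Exact Action and Its Index

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve an inverse variational problem for Adam. With the loss entering only as a potential energy, the causal Adam flow is exactly the Euler–Lagrange dynamics of finitely many coordinates attached to linear strings. If Adam keeps $k$ second moments, the action uses $k$ strings of positive energy and $k$ of negative energy. Both numbers are minimal, even when hidden variables, constraints, time-dependent weights and nonlinear friction are allowed. We also construct an action for every smooth finite-state optimizer, and give necessary and sufficient local conditions for a momentum optimizer to be a Lagrangian system with ordinary friction. Finally, a variational integrator that reproduces $T$ steps of discrete Adam needs at least $k\lfloor T/2\rfloor$ degrees of freedom.

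## 1 Introduction

Much of the theory of momentum methods comes from mechanics. For the problem
$$\min_{\theta\in\mathbb R^n}f(\theta),$$
the heavy-ball equation is the Euler–Lagrange equation of $e^{\lambda t}(\frac12\|\dot\theta\|^2-f(\theta))$, and accelerated flows arise in the same way [1]. The loss appears only as a potential, and the rest of the Lagrangian defines the optimizer.

We ask whether Adam [2] has such a description. Split $\theta$ into $k$ blocks $\theta_j$ and write $g=\nabla f(\theta)$. The Adam flow [3, 4, 5] is
$$\dot\theta_j=-\mu(t,v_j)\,m_j,\qquad \dot m_j=\lambda_1(g_j-m_j),\qquad \dot v_j=\lambda_2(\|g_j\|^2-v_j).\tag{1}$$
Coordinatewise Adam has $k=n$, and the isotropic version in [5] has $k=1$. The usual gain is $\mu=1/(\sqrt v+\epsilon)$, possibly with bias corrections. We work on $t>0$, $v_j>0$, and assume only that $\lambda_1,\lambda_2>0$ and that $\mu$ is smooth with $\mu>0$ and $\partial_v\mu\ne0$.

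Heredia [5] constructed nonlocal Lagrangians for Adam-like forces satisfying a reciprocity condition, and observed that Adam's causal memory violates that condition. This left open whether strict Adam has an action, and what kind of symmetry breaking separates it from the reciprocal class. We answer both questions. Adam has an action, but ordinary friction cannot supply the symmetry breaking: each second moment requires one direction of *negative* friction.

**Main contributions.**

- We give an explicit action for (1), and one for every smooth finite-state optimizer (Propositions 2 and 3).
- We prove that Adam is Lagrangian with $p$ positive and $r$ negative friction directions if and only if $p\ge k$ and $r\ge k$ (Theorem 1). The bound on $r$ persists when reciprocal nonlocal forces and passive heat baths are added (Corollary 1).
- We classify, locally, the momentum optimizers that need no negative friction. They have a kinetic energy, and their memory is driven by the velocity instead of the gradient (Theorem 3).
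- We prove a lower bound, linear in the number of steps, on the size of any variational integrator for discrete Adam (Theorem 4).

**Organization.** Section 2 formulates the problem, Section 3 constructs the actions, and Section 4 proves minimality. Section 5 contains the classification. Section 6 treats the discrete algorithm.

### 1.1 Related work

**Mechanics of optimizers.** Lagrangian and conformally symplectic formulations of momentum methods are developed in [1, 6]. Regis and Chewi [7] give a generating function for Adam with the second moment held fixed. The Adam flow has a decreasing energy when $\lambda_2\le4\lambda_1$ [3, 4], and Huffman and Cohen [8] determine the sharp convergence range for a regularized version. Our obstruction holds for all $\lambda_1,\lambda_2$, so a decreasing energy does not make Adam a damped Lagrangian system.

**Inverse variational problems.** Helmholtz conditions with dissipative forces are known for a given second-order equation in fixed variables [9]. Hamiltonian input–output systems without friction are characterized in [10, 11]. We borrow the pairing of compactly supported variations from [10] and the use of the rank of a two-form from [11]. Our sign condition is a high-frequency relative of the negative-imaginary property of linear systems [12]. To our knowledge, the minimal friction signature of an optimizer has not been determined before.

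**Conservative extensions.** The representation of friction by a string is due to Lamb [13]; see [14] for oscillator baths. Sandberg, Delvenne and Doyle [15] construct lossless approximations, whereas our representations are exact. Bateman's doubling [16] makes any equation variational through multipliers that vanish on the solutions of interest. We use such multipliers too. Doubling, however, puts $\nabla f$ into the Lagrangian, so the loss is no longer a potential.

## 2 Optimizers as mechanical systems with hidden variables

All data are smooth. Variables used as subscripts denote partial derivatives.

**Definition 1.** An *optimizer* is a system $\dot z=X(t,z,g)$, defined for $(t,z)$ in a nonempty open set and for all $g\in\mathbb R^n$. The parameters $\theta$ are the first $n$ components of $z$. It is a *momentum optimizer* if the velocity $\dot\theta=Y(t,z)$ does not involve $g$, and the acceleration
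$$a(t,z,g):=Y_t+Y_zX$$
satisfies $\eta\cdot a_g(t,z,0)\eta<0$ for all $\eta\neq0$.

Adam is a momentum optimizer. We compare optimizers with equations of the form
$$\frac{d}{dt}L_{\dot q}-L_q+A(t,u,\dot u)+W(t)\,g=0,\qquad g=\nabla f(\theta).\tag{2}$$
Here $q=(\theta,x)$ contains finitely many hidden coordinates $x$, and $u$ is a sublist of the coordinates of $q$. The friction $A$ acts on $u$, and the force $g$ acts on $\theta$. Thus (2) describes the Lagrangian $L(t,q,\dot q)-W(t)f(\theta)$ with friction $A$. We write $\Gamma:=A_{\dot u}$.

**Definition 2.** A *Lagrangian representation of signature $(p,r)$* consists of $L$, $A$, a weight $W>0$, and a *lift*
$$\dot\zeta=Z(t,z,\zeta,g,\dot g,\dots,g^{(J)}),\qquad x=Q(t,z,\zeta,g,\dot g,\dots,g^{(J)}),$$
all independent of $f$. The lift is defined for $\zeta$ in a nonempty open subset of a finite-dimensional space and for all values of $g,\dots,g^{(J)}$. We require:

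1. For every smooth loss, every lifted trajectory solves (2).
2. At all values of the lift, $L$ and $A$ are defined, and $\Gamma+\Gamma^\top$ is nonsingular with $p$ positive and $r$ negative eigenvalues.

The least possible $r$ is the *index* of the optimizer.

The Lagrangian may be degenerate. By adding multipliers, the definition therefore covers constraints, higher derivatives, and friction acting on arbitrary smooth functions of $q$. The lift says that the hidden variables are computed from the gradients by a finite-dimensional filter, as $m$ and $v$ are. The case $r=0$ is ordinary damped mechanics, and includes frictionless systems with any weight $W$.

**Theorem 1.** *On any nonempty open set of times and states, the Adam flow (1) has a Lagrangian representation of signature $(p,r)$ if and only if $p\ge k$ and $r\ge k$.*

The proof occupies Sections 3 and 4. We first explain why (2) is an action principle. Attach a field $\phi(t,\sigma)$, $\sigma\ge0$, with endpoint $\phi(t,0)=u(t)$. Put $\varrho=\phi_t+\phi_\sigma$ and define
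$$\mathcal S=\int dt\,\Big[L-Wf(\theta)+\int_0^\infty\big(A\cdot\varrho+\tfrac12\varrho\cdot\Gamma\varrho\big)\,d\sigma\Big],\tag{3}$$
where $A$ and $\Gamma$ are evaluated at $(t-\sigma,\phi,-\phi_\sigma)$. Variations have compact support. We call the field *outgoing* if $\varrho=0$. An outgoing field stores the past trajectory, since $\phi(t,\sigma)=u(t-\sigma)$.

**Proposition 1.** *An outgoing configuration is stationary for (3) if and only if $q$ solves (2). If $A=E\dot u$ with $E$ constant, symmetric and invertible, the field density is $\frac12(\phi_t\cdot E\phi_t-\phi_\sigma\cdot E\phi_\sigma)$. In that case a stationary field that is outgoing at one time remains outgoing.*

*Proof.* At $\varrho=0$, the variation of the field term is $\iint A\cdot(\partial_t+\partial_\sigma)\delta\phi$. Since $(\partial_t+\partial_\sigma)A=0$, it equals $-\int A\cdot\delta u\,dt$. This gives (2). In the linear case, expanding the density gives the stated expression. The field equation is then $\varrho_t=\varrho_\sigma$, so $\varrho(t,\sigma)=\varrho(t_0,\sigma+t-t_0)$ for $t\ge t_0$. ∎

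The kinetic matrix of the field is the symmetric part of $\Gamma$. Condition 2 of Definition 2 says that this matrix is nondegenerate, and $r$ counts the strings of negative kinetic energy.

The next lemma allows us to treat the gradient as a free input.

**Lemma 1.** *(i) Let $g$ and $\theta$ be smooth curves on a compact interval, with $e\cdot\dot\theta$ nowhere zero for some fixed vector $e$. Then there is a smooth loss with $\nabla f(\theta(t))=g(t)$.*

*(ii) In a representation of a momentum optimizer, (2) holds for every smooth input $g(t)$.*

*Proof.* (i) Extend both curves slightly, and define $\tau=\tau(\vartheta)$ by $e\cdot\theta(\tau)=e\cdot\vartheta$. Set
$$f(\vartheta)=\int^{\tau}g\cdot\dot\theta\,dt+g(\tau)\cdot(\vartheta-\theta(\tau)).$$
The derivative with respect to $\tau$ vanishes at $\vartheta=\theta(\tau)$, so the gradient there is $g(\tau)$. A cutoff in $e\cdot\vartheta$ extends $f$ to $\mathbb R^n$.

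(ii) The left side of (2) is a continuous function of $(t,z,\zeta)$ and finitely many derivatives of $g$. By (i), it vanishes wherever $Y\ne0$. This set is dense, because the invertibility of $a_g=Y_zX_g$ at $g=0$ makes $Y_z$ surjective. ∎

## 3 Exact Lagrangian formulation

### 3.1 An action for Adam

Introduce $y,\pi\in\mathbb R^k$ and the function
$$K(t,m,v)=\frac{e^{\lambda_1t}}{2\lambda_1}\sum_j\mu(t,v_j)\|m_j\|^2.$$

**Proposition 2.** *Let $q=(\theta,m,v,y,\pi)$, $u=(v,y)$, $A=(\dot y,\dot v)$, $W=e^{\lambda_1t}$, and*
$$L=-\frac{e^{\lambda_1t}}{\lambda_1}\,m\cdot\dot\theta-K+y\cdot\dot v+\sum_j\pi_j\Big(\dot v_j+\lambda_2v_j-\lambda_2\big\|m_j+\tfrac{\dot m_j}{\lambda_1}\big\|^2+2\dot y_j+K_{v_j}\Big).\tag{4}$$
*Then $\pi$ is conserved by (2). The solutions with $\pi=0$ are exactly the solutions of (1), supplemented by $\dot y=-\frac12K_v$. In particular, Adam has a representation of signature $(k,k)$.*

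*Proof.* The $y$-equation is $2\dot\pi-\dot v+\dot v=0$, so $\pi$ is constant. For $\pi=0$, the equations for $v$, $m$ and $\theta$ reduce to
$$2\dot y+K_v=0,\qquad \dot\theta_j+\mu(t,v_j)m_j=0,\qquad m+\dot m/\lambda_1=\nabla f(\theta).$$
Given these, the $\pi$-equation is the last equation of (1). The matrix $\Gamma=\begin{pmatrix}0&I\\ I&0\end{pmatrix}$ has signature $(k,k)$. ∎

By Proposition 1, strict Adam is generated by the local action
$$\mathcal S=\int dt\,\Big[L-e^{\lambda_1t}f(\theta)+\int_0^\infty\big(\phi^1_t\cdot\phi^2_t-\phi^1_\sigma\cdot\phi^2_\sigma\big)\,d\sigma\Big],\qquad(\phi^1,\phi^2)\big|_{\sigma=0}=(v,y).$$
The arrow of time enters through the initial data: there is no incoming wave, and $\pi=0$.

Noether's theorem now applies. For example, let $R$ be skew-symmetric and block diagonal, and let $f$ be invariant under the rotations $e^{sR}$. These rotations leave the strings fixed, and at $\pi=0$ the conserved charge is proportional to $e^{\lambda_1t}m\cdot R\theta$.

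### 3.2 An action for every optimizer

**Proposition 3.** *Every optimizer has a representation of signature $(n,n)$, with $W=1$ and constant linear friction.*

*Proof.* Let $\tilde z$ be a copy of the state, with parameter part $\Theta\tilde z$. Take $q=(\theta,\vartheta,y,\tilde z,\pi)$ and $u=(\vartheta,y)\in\mathbb R^{2n}$. Set $A=(\dot y,\dot\vartheta)$ and
$$L=y\cdot(2\dot\theta-\dot\vartheta)+(\vartheta-\theta)\cdot(\theta-\Theta\tilde z)+\pi\cdot\big(\dot{\tilde z}-X(t,\tilde z,-2\dot y)\big).$$
Put $\chi=\vartheta-\theta$. The equations for $\vartheta$, $\theta$ and $\pi$ are equivalent to
$$\theta=\Theta\tilde z,\qquad-2\dot y=\nabla f(\theta)-\chi,\qquad\dot{\tilde z}=X(t,\tilde z,-2\dot y).$$
The equations for $y$ and $\tilde z$ are
$$\frac d{dt}\big(\chi+X_g^\top\pi\big)=0,\qquad\dot\pi+X_z^\top\pi+\Theta^\top\chi=0.$$
If $\chi$ and $\pi$ vanish at one time, then $\chi=-X_g^\top\pi$ throughout. Hence $\pi$ solves a homogeneous linear equation, and both vanish identically. The remaining equations are exactly those of the optimizer, with $\dot y=-g/2$. ∎

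This also covers the inertial model of [5] on $v>0$, when its forcing is evaluated at $t$ rather than at the advanced time $t+\alpha$. Its kernels are Green's functions of ordinary differential equations, so its state is finite-dimensional.

## 4 The index of Adam

Along a trajectory of a momentum optimizer, and for a constant vector $\eta$, define
$$B_0=X_g\eta,\qquad B_{l+1}=X_zB_l-\dot B_l,\qquad c(\eta)=\eta\cdot Y_z\big(\dot WB_0+WB_1\big).\tag{5}$$
We will see that $c$ measures the damping of rapid perturbations. For the heavy ball, where $\mu$ is constant, $c=\lambda_1\mu(\lambda_1W-\dot W)\|\eta\|^2$. In general $\dot g$ enters only through $\dot B_0$, and so
$$c(\eta)=c_0(t,z,g;\eta)-W\,\eta\cdot a_{gg}[\dot g,\eta].\tag{6}$$
If the acceleration is not affine in the gradient, the damping can therefore take either sign.

**Theorem 2.** *Let an optimizer be the product of $k$ momentum optimizers, each reading its own block of the gradient. Suppose that at some point $(t_*,z_*,g_*)$ one has $a_{gg}\neq0$ in every block. Then every representation satisfies $p\ge k$ and $r\ge k$, even if its hidden variables couple the blocks.*

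*Proof.* Suppose that $r<k$.

**Choice of trajectory.** In each block there are vectors $\xi_j,\eta_j$ with $\eta_j\cdot a_{gg}[\xi_j,\eta_j]\ne0$. Otherwise the trilinear form $\eta\cdot a_{gg}[\xi,\eta']$ would be antisymmetric in $(\eta,\eta')$ and symmetric in $(\xi,\eta')$, and hence zero.

Take an affine input with $g(t_*)=g_*$, choosing $\dot g_j$ to be a large multiple of $\pm\xi_j$. By (6), we can arrange that $c_j:=c(\eta_j)<0$ for all $j$ near $t_*$. Fix a lift of the trajectory through $z_*$. By Lemma 1(ii), equation (2) may be linearized along it with respect to the input.

**Variations that avoid the negative directions.** Consider variations $\delta g=\sum_j\psi_j'''\eta_j$ with scalar functions $\psi_j$. On the unknowns $(\psi,\delta z,\delta\zeta)$ impose:

- the linearized equations for $z$ and $\zeta$;
- the $r$ linear conditions that $\delta u(t)$ lie in the positive spectral subspace of $\Gamma+\Gamma^\top$.

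These conditions have smooth coefficients because that matrix is nonsingular. Since $r<k$, the system has more unknowns than equations. By Lemma 2 in the Appendix, on a subinterval there is a nonzero column $\mathcal P$ of real differential operators such that $\mathcal P\varphi$ is a solution for every test function $\varphi$.

The $\psi$-part of $\mathcal P$ is nonzero. Otherwise $(\delta z,\delta\zeta)$ would be a compactly supported solution of a homogeneous ODE for every $\varphi$, which forces $\mathcal P=0$.

Apply $\mathcal P$ to $e^{i\omega t}\varphi$ with $\varphi$ real. Each component of the resulting variation is $e^{i\omega t}$ times a polynomial in $i\omega$ whose coefficients are real test functions. Choose $\varphi$ so that $\psi\not\equiv0$, and divide by the leading power of $i\omega$ in $\psi$. Then
$$\psi_j=e^{i\omega t}\big(h_j+O(\omega^{-1})\big),\qquad h\not\equiv0.$$
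Moreover, either $\delta u\equiv0$, or
$$\delta u=e^{i\omega t}(i\omega)^N\big(w+O(\omega^{-1})\big)$$
for an integer $N$ and a real function $w\not\equiv0$ with values in the positive subspace. The remainders are $O(\omega^{-1})$ together with all their derivatives. We evaluate
$$I=\operatorname{Im}\int W\,\overline{\delta g}\cdot\delta\theta\,dt$$
in two ways.

**The mechanical side.** Pair the linearization of (2) with $\overline{\delta q}$ and integrate. The linearized Euler–Lagrange operator is real and symmetric on test functions, so it contributes no imaginary part. Hence
$$I=\operatorname{Im}\int\overline{\delta u}\cdot(\Gamma\,\delta\dot u+A_u\,\delta u)\,dt.\tag{7}$$
This is either zero or $\omega^{2N+1}\big(\int w\cdot\Gamma w\,dt+O(\omega^{-1})\big)$. Thus $I\ge0$ for large $\omega$.

**The optimizer side.** The blocks contribute separately, so we drop the index $j$. Put
$$\rho=\delta z-B_0\psi''-B_1\psi'-B_2\psi.$$
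By (5), $\dot\rho=X_z\rho+B_3\psi$, and $\rho$ vanishes initially. One integration by parts in the variation-of-constants formula gives $\rho=O(\omega^{-1})$.

Let $b_l$ be the inner product of $\eta$ with the $\theta$-component of $B_l$. Then
$$b_0=0,\qquad b_1=\eta\cdot Y_zB_0,\qquad b_2=\eta\cdot Y_zB_1-\dot b_1.$$
Integrating the $b_1$-term by parts, the block contributes
$$\operatorname{Im}\int W\,\overline{\psi'''}\,(b_1\psi'+b_2\psi)\,dt+O(\omega^2)=\omega^3\int\big[(Wb_1)'+Wb_2\big]h^2\,dt+O(\omega^2).$$
The bracket equals $c(\eta)$. Summing over the blocks,
$$I=\omega^3\sum_j\int c_jh_j^2\,dt+O(\omega^2)\longrightarrow-\infty.\tag{8}$$
This contradiction proves $r\ge k$.

If $p<k$, choose instead all $c_j>0$ and confine $\delta u$ to the negative subspace. Then (7) gives $I\le0$ for large $\omega$, while the expansion in (8) gives $I\to+\infty$. ∎

*Proof of Theorem 1.* In block $j$ of (1),
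$$a_{gg}[\xi,\eta]=-2\lambda_2\,\partial_v\mu\,(\xi\cdot\eta)\,m_j.$$
Every open set contains a state with all $m_j\ne0$, so Theorem 2 gives necessity. Proposition 2 gives signature $(k,k)$. Larger signatures are obtained by adding constant coordinates with friction $\pm\dot u$. ∎

Theorem 2 and Proposition 3 also show that a coordinatewise momentum optimizer has index exactly $n$ whenever its acceleration is not affine in the gradient. This is the largest possible index. AdaBelief [17] is another example.

### 4.1 Nonlocal Lagrangians and heat baths

The proof used only one property of the Lagrangian, the symmetry of its second variation. This is the reciprocity condition of [5], so the obstruction extends to nonlocal models. On an interval $[t_0,t_1]$, add to the left side of (2) the loss-independent terms
$$\mathcal E[q](t)+\int_{t_0}^t\kappa(t-s)\,\dot q(s)\,ds,\qquad\kappa(t)=\int_0^\infty\cos(\nu t)\,\Sigma(d\nu).\tag{9}$$
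Here $\mathcal E:C^l\to C^0$ is Fréchet differentiable for some $l$, and its derivative is symmetric on test functions. The measure $\Sigma$ is finite and takes values in the real symmetric positive semidefinite matrices. The second term is the force exerted by a passive oscillator bath.

**Corollary 1.** *Fix an initial state at $t_0$ for a lift of (1), with all $m_j\ne0$. Suppose that for every smooth loss the lifted trajectory exists on $[t_0,t_1]$ and solves (2) with the terms (9) added. If $A$ has signature $(p,r)$, then $r\ge k$.*

*Proof.* The constant input $g=m(t_0)$ gives $m(t_0)\cdot\dot\theta<0$, and so do all inputs uniformly close to it. By Lemma 1(i), these inputs come from losses. Their derivative at an interior time is arbitrary, so we can choose one with all $c_j<0$ there.

If $r<k$, repeat the proof of Theorem 2. The force $\mathcal E$ adds nothing to (7). With a hat denoting the Fourier transform, the bath adds
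$$\frac14\int_0^\infty\nu\Big[\widehat{\delta q}(\nu)^*\,\Sigma(d\nu)\,\widehat{\delta q}(\nu)-\widehat{\delta q}(-\nu)^*\,\Sigma(d\nu)\,\widehat{\delta q}(-\nu)\Big].$$
The first term is nonnegative. The second tends to zero, because $\widehat{\delta q}(-\nu)$ decays faster than every power of $\omega+\nu$. Hence $I\ge-o(1)$, contradicting (8). ∎

## 5 Optimizers with ordinary friction

We now determine which momentum optimizers have index zero locally. The derivatives $\theta,\dot\theta,\dots,\theta^{(l)}$ are functions of $t$, $z$ and the derivatives of $g$. Call an optimizer *observable* if, for some $l$, their joint Jacobian with respect to $z$ is injective on a dense set. This excludes memory that never affects the parameters.

**Theorem 3.** *For an observable momentum optimizer, the following are equivalent.*

*(a) Near every point $(t,z)$ there is a representation with $r=0$.*

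*(b) The dynamics is affine in the gradient, $X=X_0+\sum_ig^iX_i$, the fields $X_1,\dots,X_n$ commute, and $a_g$ is symmetric.*

*(c) Near every point there are time-dependent state coordinates $(\theta,s,\dot\theta)$ in which the optimizer reads*
$$\frac d{dt}\ell_{\dot\theta}+F+g=0,\qquad\dot s=S,\tag{10}$$
*where $\ell,F,S$ are functions of $(t,\theta,s,\dot\theta)$ and $\ell_{\dot\theta\dot\theta}$ is positive definite.*

*If the weight $W$ is prescribed, then (a) implies that the form $c$ in (5) is nonnegative, and (b) together with positive definiteness of $c$ implies (a).*

*Proof.* **From (a) to (b): a two-form identity.** Enlarge $J$ so that it exceeds the observability order and so that $q$ and $\dot q$ do not involve $g^{(J)}$. Regard $(z,\zeta,g,\dots,g^{(J)})$ as coordinates. Let $D$ be the total time derivative with $g^{(J+1)}=0$, and let $\mathrm d$ be the exterior derivative at fixed $t$.

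Put $P=L_{\dot q}$. By Lemma 1(ii),
$$\mathcal L_D(P\cdot\mathrm dq)=\mathrm dL-A\cdot\mathrm du-Wg\cdot\mathrm d\theta,$$
where $\mathcal L$ denotes the Lie derivative. The closed form $\Omega=\mathrm dP\wedge\mathrm dq$ therefore satisfies
$$\mathcal L_D\Omega+\mathrm dA\wedge\mathrm du+W\,\mathrm dg\wedge\mathrm d\theta=0.\tag{11}$$

For a time-dependent vector field $V$, write $V'=[V,D]$. Call $V$ *null* if $\iota_V\Omega=0$ and $Vu=0$. Contracting (11) with a null field gives
$$\iota_{V'}\Omega+(\Gamma\,V'u)\cdot\mathrm du+W\big(Vg\cdot\mathrm d\theta-V\theta\cdot\mathrm dg\big)=0.\tag{12}$$

**Null fields do not affect the parameters.** Suppose $V$ is null and $Vg=V\theta=0$. Evaluating (12) on $V'$ gives $V'u\cdot\Gamma V'u=0$. Since $r=0$, we get $V'u=0$, and then (12) shows that $V'$ is null.

Apply this $J$ times to the null field $\eta\cdot\partial/\partial g^{(J)}$. The result is a null field $G_\eta$ that acts on functions of $(t,z,g,\dots,g^{(J)})$ as $\eta\cdot\partial_g$. Evaluating (12) on $G_\eta$ shows that $V\theta=0$ for every null $V$.

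Consequently, if a null field $V$ annihilates $g,\dots,g^{(J)}$, then $V'$ is null and does the same. The identity $VD=V'+DV$ gives $V(D^l\theta)=0$ for all $l$ by induction. Observability then yields
$$Vz=0.\tag{13}$$

**Affinity and commutativity.** Let $H_\eta=G_\eta'$. It annihilates $\theta$ and $g,\dots,g^{(J)}$, and $H_\eta z=X_g\eta$. Take $V=G_\eta$ in (12) and evaluate on $H_\eta$. We obtain $H_\eta u\cdot\Gamma H_\eta u=0$, and hence
$$H_\eta u=0,\qquad\iota_{H_\eta}\Omega=-W\eta\cdot\mathrm d\theta.\tag{14}$$
By Cartan's formula, both $G_\xi$ and $H_\xi$ preserve $\Omega$. They also annihilate $\theta$ and $u$. It follows from (14) that $[G_\xi,H_\eta]$ and $[H_\xi,H_\eta]$ are null. Both brackets annihilate $g,\dots,g^{(J)}$, so (13) applies. The first bracket gives $X_{gg}=0$, and the second then gives $[X_i,X_j]=0$.

**Symmetry and sign.** Contracting (11) with $H_\eta$ and using (14), we find
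$$\iota_{H'_\eta}\Omega=\eta\cdot(\dot W\,\mathrm d\theta+W\,\mathrm dY)-(\Gamma H'_\eta u)\cdot\mathrm du.$$
Evaluate this on $H_\xi$. Since $H'_\eta\theta=H_\eta Y=a_g\eta$, the result is $\xi\cdot a_g\eta=\eta\cdot a_g\xi$, which completes (b). Evaluating on $H'_\eta$ instead, and using $H'_\eta z=B_1$, gives
$$c(\eta)=H'_\eta u\cdot\Gamma H'_\eta u.\tag{15}$$
In particular, $c\ge0$.

**From (b) to (c).** The fields $X_i$ commute and annihilate $\theta$. They are independent because $a_g$ is invertible. Hence there are local coordinates $(\theta,s,\Pi)$ with $X_i=-\partial/\partial\Pi_i$. In these coordinates only $\dot\Pi$ involves the gradient, through the term $-g$.

The matrix $Y_\Pi=-a_g$ is symmetric positive definite. We may therefore solve $\dot\theta=Y$ for $\Pi$, and the solution has a symmetric positive definite Jacobian in $\dot\theta$. Locally it has the form $\Pi=\ell_{\dot\theta}$, which gives (10).

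**From (c) to (a).** Take $q=u=(\theta,s)$ and $L=W\ell$. For a constant $\Lambda>0$, define the friction by
$$A^\theta=W(F+\ell_\theta)-\dot W\ell_{\dot\theta}-\Lambda S_{\dot\theta}^\top(\dot s-S),\qquad A^s=W\ell_s+\Lambda(\dot s-S).$$
Then (2) is equivalent to (10). On trajectories, the quadratic form of $\Gamma$ at a vector $(\xi,\varsigma)$ is $\Lambda\|\varsigma-S_{\dot\theta}\xi\|^2$ plus a form independent of $\Lambda$.

The field $H_\eta=-\eta\cdot\partial_\Pi$ satisfies (14) directly, so (15) holds without any assumption on signs. The vectors $H'_\eta u=(a_g\eta,\,S_{\dot\theta}a_g\eta)$ fill the subspace $\varsigma=S_{\dot\theta}\xi$. Thus, if $c$ is positive definite at a point, a large $\Lambda$ makes $\Gamma+\Gamma^\top$ positive definite nearby.

Finally, the coefficient of $\dot W$ in $c(\eta)$ is $\eta\cdot a_g\eta<0$. The weight $W=e^{-\lambda t}$ with $\lambda$ large therefore makes $c$ positive definite at any given point. ∎

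Hidden variables thus give no local advantage when $r=0$: if a representation exists, there is one in the optimizer's own variables.

The theorem also detects obstructions that Theorem 2 misses. LaProp [18] normalizes the gradient before averaging it, so its acceleration is affine in $g$. Its second-moment equation nevertheless violates (b), so its index is positive.

It is the combination of momentum and squared gradients that causes the obstruction. The heavy ball has index zero. So does the RMSProp flow: take $L=0$, $W=1$, $u=(\theta,v)$ and $A=\Psi_{\dot u}$, where
$$\Psi=\sum_j\Big[\frac{\|\dot\theta_j\|^2}{2\mu}+\frac12\Big(\dot v_j+\lambda_2v_j-\lambda_2\frac{\|\dot\theta_j\|^2}{\mu^2}\Big)^2\Big].$$
The Hessian of $\Psi$ in $\dot u$ is positive definite on trajectories.

**A mechanical version of Adam.** Condition (c) suggests replacing $\|g_j\|^2$ by $\|m_j\|^2$ in (1). This is the modification made in AdaMomentum [19]. For $\mu=1/(\sqrt v+\epsilon)$, direct substitution shows that the resulting flow is exactly (2) with $W=1$ and
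$$L=\sum_j\Big[\frac{\|\dot\theta_j\|^2}{2\lambda_1\mu(v_j)}-U(v_j)\Big],\qquad A_j=\Big(\frac{\dot\theta_j}{\mu(v_j)},\ \frac{|\mu'(v_j)|\,\dot v_j}{2\lambda_1\lambda_2}\Big),$$
where $U(v)=\frac1{2\lambda_1}\int_0^vs|\mu'(s)|\,ds$. Its energy
$$f(\theta)+\sum_j\Big[\frac{\mu(v_j)\|m_j\|^2}{2\lambda_1}+U(v_j)\Big]$$
is therefore nonincreasing for all $\lambda_1,\lambda_2>0$, with no condition relating the two memories.

## 6 The discrete algorithm

In this section, subscripts $l$ denote iterations. In each block, Adam computes
$$m_l=\beta_1m_{l-1}+(1-\beta_1)g_l,\qquad v_l=\beta_2v_{l-1}+(1-\beta_2)\|g_l\|^2,\qquad\theta_l=\theta_{l-1}-\mu_l(v_l)m_l,$$
where $g_l=\nabla f(\theta_{l-1})$ and $m_0=v_0=0$. The gain $\mu_l$ contains the stepsize $\alpha>0$, the bias corrections and the stabilizer $\epsilon>0$. We take $\beta_1,\beta_2\in(0,1)$.

A variational integrator with coordinates $q_l=(\theta_l,x_l)\in\mathbb R^N$ has the action $\sum_l[L_l(q_{l-1},q_l)-W_lf(\theta_{l-1})]$, with $W_l\neq0$. Its equations are
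$$P_{l-1}+\partial_1L_l=W_lg_l,\qquad P_l=\partial_2L_l.\tag{16}$$
We say that it *reproduces $T$ steps of Adam* if (16) has a solution whose $\theta$-components are the Adam iterates, with $q_0$ fixed and with smooth dependence on $(g_1,\dots,g_T)$. We require this whenever all blocks of $g_1$ are nonzero. Every such gradient sequence with distinct iterates comes from a smooth loss.

**Theorem 4.** *A variational integrator that reproduces $T$ steps of Adam has $N\ge k\lfloor T/2\rfloor$.*

*Proof.* We may assume that $T\ge2$ is even. By (16),
$$\mathrm d\sum_lL_l=P_T\cdot\mathrm dq_T+\sum_lW_lg_l\cdot\mathrm d\theta_{l-1}.$$
Hence the form $\varpi_T=\sum_{l\le T}W_l\,\mathrm dg_l\wedge\mathrm d\theta_{l-1}$ equals $-\mathrm dP_T\wedge\mathrm dq_T$, and its rank is at most $2N$. Restrict the gradients to one fixed direction in each block. It then suffices to show that, in dimension one, $\varpi_T$ is nondegenerate at some point.

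For $T=2$ this holds because $\theta_1=\theta_0-\alpha g_1/(|g_1|+\epsilon)$ has nonzero derivative. Suppose that $\varpi_T$ is nondegenerate at $(g_1,\dots,g_T)$. Define $V_0$ by $\iota_{V_0}\varpi_T=-W_{T+1}\,\mathrm d\theta_T$. Then $V_0\theta_T=0$, and the kernel of $\varpi_{T+1}$ is spanned by $V=\partial/\partial g_{T+1}+V_0$.

The form $\varpi_{T+2}$ is nondegenerate exactly when $V\theta_{T+1}\neq0$. We have
$$-V\theta_{T+1}=C_1\,\mu_{T+1}+\mu_{T+1}'\,m_{T+1}\big(C_2+2(1-\beta_2)g_{T+1}\big),$$
where $C_1,C_2$ do not depend on $g_{T+1}$. Suppose this vanished for every $g_{T+1}$. The value for which $m_{T+1}=0$ would give $C_1=0$. The second term would then vanish identically, which is impossible since $\mu'_{T+1}\neq0$. This completes the induction. ∎

The discrete heavy ball needs only $N=n$, for every $T$. For coordinatewise Adam and even $T$, the proof shows that the phase-space point $(q_T,P_T)$ must encode the entire gradient history on some open set.

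## 7 Conclusions

Causal memory does not prevent an optimizer from having an action. What distinguishes optimizers is the number of negative-energy fields that the action must contain. We have obtained:

- an exact action for strict Adam, with the loss as its potential;
- the complete list of admissible signatures, so that the index of Adam equals its number of second moments;
- a local classification of the observable momentum optimizers of index zero;
- a lower bound on the size of variational integrators for discrete Adam.

The continuous-time lower bounds concern hidden variables generated by finite-dimensional filters, nondegenerate friction, and a loss that enters through $W(t)f(\theta)$. Two questions remain open. One is the exact index of methods such as LaProp, for which we have shown only that it lies between $1$ and $n$. The other is whether a different coupling to the loss values can lower the index.

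## A Appendix: Underdetermined linear systems

The following lemma is classical. We include the counting argument, which follows Gromov [20, §2.3.8].

**Lemma 2.** *Let $\mathcal A$ be an $n_2\times n_1$ matrix of linear ordinary differential operators with smooth real coefficients, where $n_1>n_2$. On some subinterval there is a nonzero column $\mathcal P$ of such operators with $\mathcal A\mathcal P=0$.*

*Proof.* Let $\mathcal A$ have order at most $e$. We seek the formal adjoint in the form $\mathcal P^*=\sum_{l\le M}\gamma_l(t)\partial_t^l$, with row vectors $\gamma_l$. The identity $\mathcal P^*\mathcal A^*=0$ contains no derivatives of the $\gamma_l$. It is a homogeneous system of at most $n_2(M+e+1)$ linear algebraic equations in $n_1(M+1)$ unknowns. For large $M$, the unknowns outnumber the equations. On a subinterval where the rank is constant, there is thus a smooth nowhere-vanishing solution. Taking adjoints proves the claim. ∎

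## References

[1] A. Wibisono, A. C. Wilson, M. I. Jordan. A variational perspective on accelerated methods in optimization. *PNAS* 113, 2016.

[2] D. P. Kingma, J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

[3] A. Belotto da Silva, M. Gazeau. A general system of differential equations to model first-order adaptive algorithms. *JMLR* 21, 2020.

[4] A. Barakat, P. Bianchi. Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. *SIAM J. Optim.* 31, 2021.

[5] C. Heredia. From Adam to Adam-like Lagrangians: Second-order nonlocal dynamics. arXiv:2602.09101, 2026.

[6] G. França, J. Sulam, D. P. Robinson, R. Vidal. Conformal symplectic and relativistic optimization. *NeurIPS*, 2020.

[7] E. Regis, S. Chewi. Unifying central flow, rod flow, and the edge coupling. arXiv:2611.08358, 2026.

[8] E. Huffman, A. Cohen. Long-time behavior of zero-noise mean-field Adam. arXiv:2611.01658, 2026.

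[9] T. Mestdag, W. Sarlet, M. Crampin. The inverse problem for Lagrangian systems with certain non-conservative forces. *Differential Geom. Appl.* 29, 2011.

[10] P. E. Crouch, A. J. van der Schaft. *Variational and Hamiltonian Control Systems*. Springer, 1987.

[11] B. Jakubczyk. Existence of Hamiltonian realizations of nonlinear causal operators. *Bull. Polish Acad. Sci. Math.* 34, 1986.

[12] A. Lanzon, I. R. Petersen. Stability robustness of a feedback interconnection of systems with negative imaginary frequency response. *IEEE Trans. Automat. Control* 53, 2008.

[13] H. Lamb. On a peculiarity of the wave-system due to the free vibrations of a nucleus in an extended medium. *Proc. London Math. Soc.* 32, 1900.

[14] A. O. Caldeira, A. J. Leggett. Quantum tunnelling in a dissipative system. *Ann. Phys.* 149, 1983.

[15] H. Sandberg, J.-C. Delvenne, J. C. Doyle. On lossless approximations, the fluctuation-dissipation theorem, and limitations of measurements. *IEEE Trans. Automat. Control* 56, 2011.

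[16] H. Bateman. On dissipative systems and related variational principles. *Phys. Rev.* 38, 1931.

[17] J. Zhuang et al. AdaBelief optimizer: Adapting stepsizes by the belief in observed gradients. *NeurIPS*, 2020.

[18] L. Ziyin, Z. T. Wang, M. Ueda. LaProp: Separating momentum and adaptivity in Adam. arXiv:2002.04839, 2020.

[19] Y. Wang et al. Rethinking Adam: A twofold exponential moving average approach. arXiv:2106.11514, 2021.

[20] M. Gromov. *Partial Differential Relations*. Springer, 1986.
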